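# The Computational Price of Repairing Rules: A Polynomial-Time Label Model and a Matching Statistical-Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak supervision systems combine the votes of many rules with a label model. Tools for repairing the rules treat this model as a black box and assume that better votes help it. We study this assumption when the original rules are independent given the label, no rule is worse than guessing on any class, and a repair may change any votes provided it makes none worse. Under the planted clique hypothesis, such a repair can turn an easy aggregation problem into a computationally hard one.

We then study the error that efficient label models can guarantee. Suppose the number of classes is fixed and each rule's rates of correct votes are within a constant factor across classes. We give a polynomial-time label model that, with high probability, mislabels $O(me^{-(1-\varepsilon)\Gamma}+n+\log m)$ of $m$ points after any repair of $n$ rules. Here $\Gamma$ is an explicit function of the original rules. In the worst case, no efficient statistical-query algorithm improves on $\Gamma$, even with user feedback. On a family of weak rules, unlimited computation asymptotically attains the exponent $2\Gamma$, which is optimal even before the repair.

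## 1 INTRODUCTION

In systems such as Snorkel [21], interpretable rules vote on the label of each data point, and a *label model* combines the votes without seeing ground truth. RuleCleaner [1] improves such a system by refining its rules and rerunning the label model as a black box. This design rests on an assumption stated in footnote 2 of [1]: correcting the outputs of the rules also makes the model more accurate.

A label model, however, learns which rules to trust from the differences between them. A repair that makes poor rules correct on most points erases these differences, and the poor rules remain poor on the other points. We show that the evidence needed to label those points can survive the repair and yet become computationally hard to find.

**Example 1.1 (Repairing the easy points).** *A few known rules are always correct on positive points and guess on negative ones. An unknown set $A$ of rules is always correct on negative points and guesses on positive ones. All other rules guess.*

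*Most negative points are easy, because a known rule votes against them. These points reveal $A$, and $A$ then labels everything.*

*Now correct every rule on the easy negative points. No vote has become worse. But the remaining negative points can be recognized only through their unanimous votes on $A$, and finding them is a planted clique problem.*

**Example 1.2 (Weak rules).** *Let each class have $s$ specialist rules of accuracy about $(1+\sqrt{t/s})/2$, hidden among rules that guess. The best error rate is about $e^{-t/4}$, and it is easy to attain. After any repair it is still attainable, given enough data and unlimited time. Our efficient model guarantees about $e^{-t/8}$, and efficient statistical-query algorithms can guarantee no better (Corollary 5.3).*

### Our Contributions

- *Repairs create hardness.* Under the planted clique hypothesis, the repair in Example 1.1 forces every polynomial-time label model to make polynomially many mistakes. Zero mistakes are efficiently achievable before it, and logarithmically many are achievable after it (Theorem 2.3).
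- *An efficient label model.* Under assumptions (A1) and (A2) below, we attain the exponent $\Gamma$ after every repair. The model allows abstentions and any fixed number of classes, and does not know the accuracies of the rules (Theorem 4.4).
- *A matching lower bound.* For every accuracy profile with large $\Gamma$, there are two-class instances on which efficient statistical-query algorithms cannot beat $\Gamma$, even with feedback (Theorem 5.1).
- *A purely computational loss.* On the weak rules of Example 1.2, the gap is a factor of two in the exponent, although repairs cost nothing in the statistically optimal exponent (Corollary 5.3).

## 2 THE REPAIRED-VOTES FRAMEWORK

### 2.1 Data Points, Labels, and Rules

There are $m\ge2$ data points with unknown labels $y_j\in\mathcal Y$, where $|\mathcal Y|=L$, and there are $n$ rules. A *vote* is a label or an abstention. As in the Dawid–Skene model [5], the original votes are independent given the labels. Rule $i$ casts vote $v$ on a point of class $a$ with probability $\pi_i(v\mid a)$. We use two assumptions, each for all rules $i$ and labels $a,b$:

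- **(A1)** $\pi_i(a\mid a)\ge\pi_i(b\mid a)$.
- **(A2)** $\pi_i(b\mid b)\le\kappa\,\pi_i(a\mid a)$, for a known $\kappa\geq1$.

If the probability of abstaining does not depend on the class, (A1) implies (A2) with $\kappa=L$.

### 2.2 Repairs

**Definition 2.1 (Repair).** *A repair replaces any set of votes by the correct label, and any set of wrong votes by abstentions. It may depend on all labels and votes.*

This covers every refinement in [1] that makes no vote worse. The label model sees only the repaired votes, which may be strongly dependent.

### 2.3 The Aggregation Problem

For labels $a\ne b$, let $x_j^{ab}\in\{-1,0,1\}^n$ record the votes on point $j$, with $1$ for $a$, $-1$ for $b$, and $0$ otherwise. If $y_j=a$, a repair can only increase the entries of $x_j^{ab}$.

A *profile* is a product distribution $P$ on $\{-1,0,1\}^n$ with $p_i:=P_i(1)\ge q_i:=P_i(-1)$. Under (A1), the original $x_j^{ab}$ on class $a$ follows a profile $P^{ab}$.

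**Definition 2.2 (Exponents).** *For $\lambda\ge0$ and $\theta=1/(1+\lambda)$, put*

$$\sigma_i=\Big(\frac{p_i^\theta+q_i^\theta}{2}\Big)^{1/\theta},\qquad Z_i=1-p_i-q_i+2\sigma_i,\qquad E(\lambda)=-\sum_i\ln Z_i .$$

*Define*

$$\Gamma(P)=\sup_{\lambda>0}\frac{E(\lambda)}{1+\lambda},\qquad J(P)=E(1).$$

*The exponents of an instance are $\Gamma=\min_{a\ne b}\Gamma(P^{ab})$ and $J=\min_{a\ne b}J(P^{ab})$.*

Here $E$ is Gallager's function [11]. Always $J\le2\Gamma$. A rule that never abstains and has accuracy $(1+\tanh\alpha)/2$ contributes

$$\ln\cosh\alpha-\theta^{-1}\ln\cosh(\theta\alpha)=(1-\theta)\alpha^2/2+O(\alpha^4)\tag{1}$$

to $E(\lambda)$, uniformly in $\theta$. So for weak rules $\Gamma\approx\sum\alpha_i^2/8$ and $J\approx2\Gamma$.

We use the *planted clique hypothesis* in the following form. Every randomized polynomial-time algorithm has vanishing advantage in distinguishing $G(N,1/2)$ from the same graph with a planted clique that contains each vertex independently with probability $\Theta(N^{-2/3})$.

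**Theorem 2.3 (Repairs create hardness).** *There are random two-class instances with $n=O(m)$ and no abstentions, satisfying (A1) and (A2), for which the following hold.*

1. *Before repair, a polynomial-time label model makes no mistakes with high probability.*
2. *After any repair, a label model running in time $m^{O(\log m)}$ makes $O(\log m)$ mistakes with high probability.*
3. *Under the planted clique hypothesis, there is a repair after which every polynomial-time label model makes more than $m^{1/3}/10$ mistakes with high probability.*

*Sketch.* We formalize Example 1.1. The full proof is in App. A. □

## 3 LABEL ELIMINATION ALGORITHM

Our label model collects evidence against labels until one label is left for each point. Fix $\varepsilon\in(0,1/2]$ and an integer target exponent $K\ge1$.

**Algorithm 1: Eliminate**

1. Give each point an account for each label, initially $0$. A label is *alive* at a point while its account is below $n$.
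2. Repeat for $\mathcal T=\lfloor16L^4n/\varepsilon\rfloor+1$ rounds. For each unordered pair $\{a,b\}$:
   - Let $R_{ab}$ be the set of points at which both labels were alive at the start of the round.
   - If it is nonempty, add the evidence returned by `Compare`$(R_{ab},a,b)$ to the accounts.
3. Output an alive label for each point, or any label if none is alive.

**(1) Learn from the undecided points.** Each comparison uses only the points that are still undecided. These may favor entirely different rules than the full dataset does.

**(2) Accumulate evidence.** One call returns evidence at most $n$ for each point and label. We bound the total evidence that is misdirected, which keeps the additive error linear in $n$.

**(3) Choose the target from the data.** We run the algorithm for $K=1,\dots,\lceil2\ln m\rceil$ and compare the outputs, using Lepski's method [17]. The selection rule is in App. D.

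**Complexity.** For fixed $\varepsilon,L,\kappa$, there are $O(n\log m)$ calls to `Compare`. Each solves a bounded number of semidefinite programs. We count evaluating a logarithm as one operation.

## 4 SINGLE PAIR COMPARISON

### 4.1 Bets and Stability

A *bet* is a vector $w\in[0,1)^n$. Its *gain*, as in Kelly betting [14], is

$$G_w(x)=\sum_i\ln(1+w_ix_i).$$

A large $G_w(x_j^{ab})$ is evidence against $b$. Indeed, on class $b$ the expectation of $e^{G_w}$ is at most $1$ by (A1), and a repair can only lower the gain.

Our bets depend on the data, so we need a uniform form of this observation. A *test* is a function $f(z)=\sum_if_i(z_i)$ with each $f_i$ real-valued and nonincreasing. Write $\Lambda_P(f)=\ln\mathbb E_{z\sim P}\,e^{f(z)}$, and put

$$B_K=4me^{-(1-\varepsilon)K}+2n\ln(4/\varepsilon^2)+2\ln(L^2m).$$

**Lemma 4.1 (Stability).** *With probability at least $1-1/m$ over the original votes, the following holds for all repairs, labels $a\ne b$, sets $S$ of points of class $a$, tests $f$, and real $K\ge0$:*

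$$\sum_{j\in S}f(x_j^{ab})\le|S|\big(\Lambda_{P^{ab}}(f)+K\big)+B_K.\tag{2}$$

The proof is in App. B. All later analysis of our label models is deterministic, given (2).

### 4.2 Finding Good Bets

Fix a set $R$ and labels $a,b$, and abbreviate $x_j=x_j^{ab}$. Given a partition of $R$ into *cells*, define

$$c_{Ci}=\sum_{j\in C}|x_{ji}|,\qquad \beta_{Ci}=\frac{\sum_{j\in C}x_{ji}}{c_{Ci}},\qquad r_{ji}=x_{ji}-\beta_{Ci}|x_{ji}|\quad(j\in C).$$

When $c_{Ci}=0$, set $\beta_{Ci}=0$ and omit the pair $(C,i)$ from all sums. For a table $v=(v_{Ci})$ and signs $h\in\{\pm1\}^R$, put

$$\|v\|^2=\sum_{C,i}c_{Ci}v_{Ci}^2,\qquad V(h)=\sum_{C,i}\frac{\big(\sum_{j\in C}h_jr_{ji}\big)^2}{c_{Ci}}.$$

A vector in $\mathbb R^n$ is viewed as a table that is the same in every cell.

Alon and Naor [2] give a deterministic polynomial-time algorithm that finds sign vectors $h,h'$ for which $h^{\mathsf T}Mh'$ is at least $0.03$ times its maximum. The form $V$ is positive semidefinite, so one of the two vectors achieves at least $0.03\max V$.

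Set $\gamma=\varepsilon^4/(52^2L^4\kappa)$.

**Algorithm 2: Compare$(R,a,b)$**

1. Start with the single cell $R$.
2. While $\|\beta\|^2\le12K|R|$:
   - Find $h$ with $V(h)\ge0.03\max V$.
   - If $V(h)<\gamma K|R|/40$, leave the loop.
   - Otherwise split every cell according to $h$.
3. For each cell $C$, obtain bets $w_C^+$ and $w_C^-$ by clipping the entries of $\beta_C$ and $-\beta_C$ to $[0,1-\varepsilon]$.
4. For $j\in C$, return evidence $(G_{w_C^+}(x_j)-K)_+$ against $b$ and $(G_{w_C^-}(-x_j)-K)_+$ against $a$.

**Lemma 4.2 (Soundness).** *A call creates at most $N=2^{1+480/\gamma}$ cells. Under (A1) and (2), its total evidence against true labels is at most $2NB_K$.*

*Proof.* Consider real functions on $\{(j,i):x_{ji}\ne0\}$. Then $\beta$ is the orthogonal projection of $x$ onto the functions that are constant on each $C\times\{i\}$, and $r=x-\beta$.

Let $\beta'$ be the projection after splitting by $h$, and put $v_{Ci}=\sum_{j\in C}h_jr_{ji}/c_{Ci}$. The function $hv$ is constant on the new parts and has squared norm $V(h)$. Hence

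$$V(h)=\langle hv,r\rangle=\langle hv,\beta'-\beta\rangle\le\sqrt{V(h)}\,\|\beta'-\beta\|.$$

So $\|\beta'\|^2-\|\beta\|^2=\|\beta'-\beta\|^2\ge V(h)$, and there are at most $1+480/\gamma$ splits.

Now fix a cell and one of the two labels. Apply (2) to the points of that class that receive positive evidence against it. The test is $z\mapsto G_w(-z)$, which has $\Lambda\le0$ by (A1). Their total evidence is therefore at most $B_K$. □

### 4.3 Correctness

**Lemma 4.3 (Progress).** *Assume (A1), (A2), (2), and $\Gamma>(1+4\varepsilon)K$. Suppose $T\subseteq R$ consists of points of class $a$, or of points of class $b$, and*

$$|T|\ge\max\{|R|/(2L^2),\ LB_K/\varepsilon\}.$$

*Then the call returns total evidence at least $\varepsilon K|T|/2$.*

*Sketch.* If $\|\beta\|$ is large, the cell bets have large gains. Otherwise no split changes the biases much. The cell bets are then nearly as good on $T$ as a bet tuned to the unknown profile. The full proof is in App. C. □

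**Theorem 4.4 (Efficient label model).** *Fix $\varepsilon>0$, $L$, and $\kappa$. There are a constant $C$ and a deterministic polynomial-time label model with the following property. Under (A1) and (A2), with probability at least $1-1/m$ over the original votes, it mislabels at most*

$$C\big(me^{-(1-\varepsilon)\Gamma}+n+\ln m\big)$$

*points after every repair. Apart from the votes, it needs only $\varepsilon,L,\kappa$.*

The proof is in App. D. The constant is exponential in a polynomial of $L$, $\kappa$, and $1/\varepsilon$.

## 5 LIMITS OF EFFICIENT LABEL MODELS

### 5.1 A Matching Lower Bound

A *statistical-query label model* [13, 9] accesses the distribution of repaired votes through queries $\psi$ with values in $[-1,1]$. Each answer is within a *tolerance* $\tau$ of $\mathbb E\psi$. The model outputs a classifier of vote vectors. Queries of tolerance $\tau$ model estimates from about $\tau^{-2}$ points.

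We also allow *feedback*: bits supplied interactively by a user who knows the instance. For example, the user may label vote vectors that the model chooses.

**Theorem 5.1 (Lower bound).** *For each $\varepsilon\in(0,1/2]$ there are $c,s_0>0$ such that the following holds. Let $P$ be any profile on $n_0$ rules with $\Gamma(P)\ge s_0$, and let $s\ge s_0\Gamma(P)^2$ be prime. There is a family of two-class instances with $n_0+s^2$ rules, uniform labels, and repairs acting independently on each point, such that:*

1. *The positive class has profile $P$ padded with fair coins, and $\Gamma=\Gamma(P)$, $J=J(P)$. Assumptions (A1) and (A2) hold with $\kappa=2^{1+1/\varepsilon}$, and with $\kappa=2$ if $P$ never abstains.*
2. *Consider any randomized statistical-query label model that uses at most $2^{\sqrt s}$ queries of tolerance $s^{-c\Gamma}$ and at most $\sqrt s$ bits of feedback. On some instance of the family, with some valid query answers, its error rate is at least $e^{-(1+4\varepsilon)\Gamma}$ with probability at least $0.9$.*

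*Sketch.* The repair makes all rules correct, except on a small set of points whose first $n_0$ votes are ambiguous. Within this set, the negative points are recognizable through a hidden group of $s$ rules. The repair selects the positive points it leaves untouched so as to cancel all low-order correlations in that group. The full proof is in App. E. □

When $s\ge\sqrt{n_0}$, beating $\Gamma$ thus requires $2^{n^{\Omega(1)}}$ queries, tolerance $n^{-\Omega(\Gamma)}$, or $\Omega(n^{1/4})$ bits of feedback.

### 5.2 The Loss Is Computational

**Proposition 5.2.** *Under (A1) alone, a label model with unlimited computation satisfies the bound of Theorem 4.4 with $J$ in place of $\Gamma$.*

**Corollary 5.3.** *In Theorem 5.1, let $P$ consist of $s$ rules that never abstain and have accuracy $(1+\sqrt{t/s})/2$, where $t\to\infty$ and $t=o(\sqrt s)$. Let $m\ge ne^t$. Up to factors $1\pm O(\varepsilon)$ in the exponents:*

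1. *Before repair, the optimal error rate is $e^{-t/4}$, and it is attained efficiently.*
2. *After any repair, unlimited computation attains $e^{-t/4}$, and polynomial time attains $e^{-t/8}$.*
3. *No label model within the budget of Theorem 5.1 can guarantee a rate better than $e^{-t/8}$ after repair.*

Both proofs are in App. F. For $t=\Theta(\log n)$, polynomially many points suffice for the better rate. Polynomially many statistical queries would need tolerance $n^{-\Omega(\log n)}$.

## 6 RELATED WORK

**Rule repair.** RuleCleaner [1] studies how to change rules so that they match user feedback. We study what the label model can do afterwards. Our results show that the assumption in its footnote 2 can fail for computational reasons.

**Label aggregation.** For independent votes, Gao, Lu, and Zhou [12] determine the optimal error exponent. Under regularity conditions they attain it efficiently, using the spectral method of Zhang et al. [24]. Repairs destroy the moment identities on which that method relies.

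Shah, Balakrishnan, and Wainwright [22] allow task-dependent accuracies under ordering constraints. They keep the votes independent, and their rates are sharp up to logarithmic factors. Other work [15, 18] allows some workers to be adversarial while the rest follow the model. Here every rule may be altered, but only for the better.

**Helpful adversaries.** Definition 2.1 is a monotone adversary in the sense of Blum and Spencer [3] and Feige and Kilian [8]. Such adversaries can shift statistical thresholds in community detection [19] and have recently been studied in supervised learning [16]. Brennan and Bresler [4] obtain computational gaps for semirandom community recovery from variants of planted clique. We are not aware of an earlier computational threshold for the error exponent of label aggregation.

**Techniques.** Lemma 4.1 is a form of resilience [23]. Algorithm 2 adapts the weak regularity argument of Frieze and Kannan [10]. Theorem 5.1 uses the pairwise-correlation method of [9] and the moment-matching approach of [6, 7].

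## 7 CONCLUSIONS AND FUTURE WORK

A repair can improve rules without introducing a single error and still make aggregation computationally harder. Under (A1) and (A2), polynomial time guarantees the exponent $\Gamma$, and efficient statistical queries cannot improve on it in the worst case.

Several questions remain open. Our sharp lower bound is for statistical queries, while the planted clique bound covers all polynomial-time models but does not give the sharp constant. Assumption (A1) excludes one-sided keyword rules that sometimes fire on the wrong class, including some rules in [1]. We also do not treat repairs that introduce errors, or denial constraints. Finally, the constant in Theorem 4.4 would have to be much smaller for practical use.

## A PROOF OF THEOREM 2.3

Let $d$ be even, $m=2^{3d/2}$, and $\delta=1/(1+2^d)$. Labels are independent and uniform in $\{\pm1\}$.

There are $d$ *known* rules, which are correct on positive points and fair coins on negative points. There are also $m$ *crowd* rules, each belonging to $A$ independently with probability $\delta$. Rules in $A$ are correct on negative points. All other crowd votes are fair coins.

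Call a point a *suspect* if all known rules vote $+1$ on it. Every positive point is a suspect, before and after repair. With high probability, $|A|\ge m^{1/3}/2$.

**Part 1.** With high probability, $A$ is exactly the set of crowd rules that vote $-1$ on all non-suspects. Label a point negative exactly when all of $A$ votes $-1$. This makes no mistakes with high probability.

**Part 2.** Put $k=\lceil3\log_2m\rceil$. The probability that some $k$ crowd rules all vote $-1$ on some $k$ positive points is at most $m^{2k}2^{-k^2}=o(1)$. A repair cannot create such a pattern.

Choose $k$ crowd rules to maximize the number of suspects on which they all vote $-1$. Label these suspects and all non-suspects negative, and the other points positive.

Fewer than $k$ positive points are selected. A $k$-subset of $A$ would select every negative suspect, so maximality implies that fewer than $k$ negative suspects are missed.

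**Part 3.** The repair corrects all votes on the non-suspects.

Given a graph on $2m$ vertices, split the vertices into $m$ rows and $m$ columns. Build a vote table by treating each row independently:

- With probability $(1+2^{-d})/2$, make it a suspect whose crowd votes are $-1$ on edges and $+1$ on non-edges.
- Otherwise make all its votes $-1$.

If a clique was planted with vertex probability $\delta$, this is exactly the repaired instance. The planted columns form $A$, and the planted suspects form the set $T$ of negative suspects. With high probability, $|T|\ge0.4m^{1/3}$.

Run the label model, and let $\hat T$ be the suspects it labels negative. Accept if $|\hat T|\ge m^{1/4}$ and at least $m^{1/4}$ columns are each adjacent to at least three quarters of $\hat T$.

If the model makes at most $m^{1/3}/10$ mistakes, then $|\hat T\cap T|\ge0.3m^{1/3}$ and $|\hat T\setminus T|\le0.1m^{1/3}$. The columns of $A$ then make the test accept.

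Without a planted clique, put $a=\lceil m^{1/4}\rceil$. By Hoeffding's inequality, the acceptance probability is at most $\sum_{l\ge a}m^{l+a}e^{-la/8}=o(1)$. So a label model that succeeds with nonvanishing probability contradicts the hypothesis. □

## B PROOF OF LEMMA 4.1

Let $\hat\nu$ be the empirical distribution of $k$ independent draws from a distribution $\nu$. If $\nu$ has two outcomes, the Chernoff bound gives $\Pr[k\,\mathrm{KL}(\hat\nu\|\nu)\ge t]\le2e^{-t}$. Integrating,

$$\mathbb E\,e^{(1-\varepsilon)k\,\mathrm{KL}(\hat\nu\|\nu)}\le2/\varepsilon .$$

For three outcomes, use the chain rule for KL divergence and condition on the number of nonzero draws. The bound becomes $4/\varepsilon^2$.

Fix $a,b$ and a set $S$ of $k\ge1$ points of class $a$. Let $\hat\nu_i$ be the empirical distribution of the original $x^{ab}_{ji}$ on $S$, and put $X=k\sum_i\mathrm{KL}(\hat\nu_i\|P_i^{ab})$. By independence and Markov's inequality,

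$$(1-\varepsilon)X\le k\ln(2em/k)+n\ln(4/\varepsilon^2)+\ln(L^2m)$$

fails with probability at most $(L^2m)^{-1}(2em/k)^{-k}$. Since $\binom mk\le(em/k)^k$, the sum over all $a,b,S$ is at most $1/m$.

For every real $D$, we have $k\ln(2em/k)\le kD+2me^{-D}$. Taking $D=(1-\varepsilon)K$ gives $X\le kK+B_K$.

Finally, $\mathbb E_{\hat\nu_i}f_i\le\ln\mathbb E_{P_i^{ab}}e^{f_i}+\mathrm{KL}(\hat\nu_i\|P_i^{ab})$. Summing over $i$ proves (2) for the original votes. A repair only decreases its left side. □

## C PROOF OF LEMMA 4.3

### C.1 Bets Tuned to a Profile

For a profile $P$ and $\lambda\ge0$, put

$$u_i^\lambda=\frac{p_i^\theta-q_i^\theta}{p_i^\theta+q_i^\theta},$$

with value $0$ when $p_i=0$. Then $1+u_i^\lambda=(p_i/\sigma_i)^\theta$ and $1-u_i^\lambda=(q_i/\sigma_i)^\theta$. Substitution gives $\mathbb E_{P_i}(1+u_i^\lambda z)^{-\lambda}=Z_i$, where outcomes of probability zero are omitted.

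For $0<t<1$, concavity gives $\ln(1+tuz)\ge t\ln(1+uz)$. Therefore

$$\Lambda_P\big(-(\lambda/t)\,G_{tu^\lambda}\big)\le-E(\lambda).\tag{3}$$

Since $\theta\le1$, we have $u_i^\lambda\le(p_i-q_i)/(p_i+q_i)$. Also $J(P)=-\sum_i\ln\big(1-(\sqrt{p_i}-\sqrt{q_i})^2/2\big)$. Hence

$$\sum_i(p_i+q_i)(u_i^\lambda)^2\le2\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le4J(P).\tag{4}$$

### C.2 The Two Exits of the Loop

By symmetry, assume $T$ has class $a$. Put

$$\alpha(v)=\operatorname{artanh}v,\qquad \varphi(\beta,v)=\tfrac12\ln(1-v^2)+\beta\,\alpha(v).$$

For $j\in C$,

$$\ln(1+vx_{ji})=|x_{ji}|\,\varphi(\beta_{Ci},v)+\alpha(v)\,r_{ji}.\tag{5}$$

The derivative of $\varphi$ in $v$ is $(\beta-v)/(1-v^2)$. So $w_{Ci}^+$ maximizes $\varphi(\beta_{Ci},\cdot)$ on $[0,1-\varepsilon]$. On this interval, $\alpha(v)\le v/\varepsilon$.

**Case 1: $\|\beta\|^2>12K|R|$.** The inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ gives $\varphi(\beta,\beta/2)\ge\beta^2/4$. Residuals sum to zero within each cell. By (5) and its mirror image,

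$$\sum_C\sum_{j\in C}\big(G_{w_C^+}(x_j)+G_{w_C^-}(-x_j)\big)\ge\|\beta\|^2/4>3K|R|.$$

The total evidence is thus at least $K|R|$, which suffices.

**Case 2: $\|\beta\|^2\le12K|R|$ and $\max V\le\gamma K|R|$.** Write $W=\sqrt{K|R|}$, so $\|\beta\|\le4W$. Choosing signs $h_j$ and applying Cauchy–Schwarz gives, for every table $v$,

$$\sum_C\sum_{j\in C}|\langle v_C,r_j\rangle|\le\sqrt\gamma\,W\|v\|.\tag{6}$$

*A good bet exists.* Let $P=P^{ab}$. Choose $\lambda>0$ such that

$$\Gamma':=\frac{E(\lambda)}{1+\lambda}\ge\max\{(1+4\varepsilon)K,\ J(P)/2\}.$$

Put $t=(1+\varepsilon)K/\Gamma'\le1-\varepsilon$ and $u=tu^\lambda$. Apply (2) on $T$ to the test in (3). Since $B_K\le\varepsilon K|T|$,

$$\frac\lambda t\sum_{j\in T}G_u(x_j)\ge|T|\big((1+\lambda)\Gamma'-(1+\varepsilon)K\big)\ge\lambda\Gamma'|T|.$$

Thus

$$\sum_{j\in T}G_u(x_j)\ge(1+\varepsilon)K|T|.\tag{7}$$

By (4), we also have $\sum_ip_iu_i^2\le8t^2\Gamma'\le8K$.

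*This bet has small norm.* For a point $j$ of class $b$, put $\tau_j=-1$ and designate $a$ as its wrong label. For any other point, put $\tau_j=1$ and designate $b$. Let $I_{ji}$ indicate a vote for the designated label. Then $|x_{ji}|=\tau_jx_{ji}+2I_{ji}$.

By (A1) and (A2), an original vote equals the designated label with probability at most $\kappa p_i$. So, for each class and its designated label, the test $\sum_iu_i^2\mathbf 1[z_i=-1]$ has $\Lambda\le2\kappa\sum_ip_iu_i^2\le16\kappa K$. Applying (2) to each class gives

$$\sum_{j\in R}\sum_iu_i^2I_{ji}\le17\kappa K|R|+LB_K\le18\kappa W^2.$$

Next write $x_{ji}=r_{ji}+\beta_{Ci}|x_{ji}|$. By (6), Cauchy–Schwarz, and $u_i^2\le u_i$,

$$\sum_{j\in R}\tau_j\sum_iu_i^2x_{ji}\le(\sqrt\gamma\,W+\|\beta\|)\,\|u\|\le5W\|u\|.$$

Together these give $\|u\|^2\le5W\|u\|+36\kappa W^2$. Hence $\|u\|\le9\sqrt\kappa\,W$.

*The cell bets are almost as good.* By (5) and the optimality of $w_C^+$, every $j\in C$ satisfies

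$$G_u(x_j)-G_{w_C^+}(x_j)\le\langle\alpha(u)-\alpha(w_C^+),\,r_j\rangle .$$

By (6), the sum of the right side over $T$ is at most

$$\frac{\sqrt\gamma\,W(\|u\|+\|\beta\|)}{\varepsilon}\le\frac{13\sqrt{\gamma\kappa}\,K|R|}{\varepsilon}\le\frac{\varepsilon K|T|}{2}.$$

With (7), the evidence on $T$ is at least $\varepsilon K|T|/2$. □

## D PROOF OF THEOREM 4.4

Assume (2), and first fix $K$ with $(1+4\varepsilon)K<\Gamma$.

**Few true labels are eliminated.** Each elimination requires evidence at least $n$. By Lemma 4.2, at most

$$m_K:=\mathcal TL^2NB_K/n$$

points ever lose their true label. Note that $m_K\ge L^3B_K/\varepsilon\ge me^{-K}$.

**Few points stay undecided.** Let $R$ be the set of points with at least two alive labels at the start of a round. Suppose $|R|>2m_K$.

At least half of $R$ has its true label and another label alive. So for some pair $(a,b)$, the set $R_{ab}$ contains at least $|R|/(2L^2)\ge LB_K/\varepsilon$ points of class $a$. By Lemma 4.3, the round adds evidence at least $\varepsilon K|R|/(4L^2)$.

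An account never exceeds $Ln$, so a point receives at most $L^2n$ evidence in total. The set $R$ only shrinks. Hence at most $8L^4n/(\varepsilon K)$ of these rounds begin with $|R|$ in any one interval $(m2^{-g-1},m2^{-g}]$.

Only $2K$ such intervals matter, because $m4^{-K}\le m_K$. So $|R|\le2m_K$ after $\mathcal T$ rounds. The output $\hat y^K$ therefore has at most $3m_K$ mistakes.

**Choosing $K$.** Select the largest $\hat K\le\lceil2\ln m\rceil$ such that $\hat y^{\hat K}$ and $\hat y^K$ differ on at most $6m_K$ points for every $K\le\hat K$.

Let $K^*$ be the largest target in this range with $(1+4\varepsilon)K^*<\Gamma$. If none exists, then $\Gamma\le3$ and the theorem is trivial.

The bounds $m_K$ decrease with $K$, so $K^*$ passes the selection test. Thus $\hat K\ge K^*$, and the selected output has at most $9m_{K^*}$ mistakes.

Either $K^*\ge\Gamma/(1+4\varepsilon)-1$, or $K^*\ge2\ln m$. In both cases,

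$$m_{K^*}=O\big(me^{-(1-5\varepsilon)\Gamma}+n+\ln m\big).$$

Rescaling $\varepsilon$ finishes the proof. □

## E PROOF OF THEOREM 5.1

Write $\Gamma=\Gamma(P)$. Throughout, $s_0$ is sufficiently large in terms of $\varepsilon$. Labels and non-abstaining votes are $\pm1$.

### E.1 Ambiguous Votes

**Lemma E.1.** *There is a profile $Q$ with $2^{-1-1/\varepsilon}p_i\le Q_i(1)=Q_i(-1)\le p_i$ and*

$$\rho:=\sum_z\min\{P(z),Q(z)\}\ge e^{-(1+2\varepsilon)\Gamma}.$$

*If $P$ never abstains, $Q$ is uniform on $\{\pm1\}^{n_0}$.*

*Proof.* For $\lambda\in[0,1/\varepsilon]$, set $Q_i(\pm1)=\sigma_i/Z_i$ and $Q_i(0)=P_i(0)/Z_i$. The bounds on $Q_i(1)$ follow from $2^{-1-\lambda}p_i\le\sigma_i\le(p_i+q_i)/2$.

Let $u=u^\lambda$, and let $\nu$ be the product distribution with $\nu_i(z)=Q_i(z)(1+u_iz)$. On the support of $\nu$,

$$\ln(\nu/Q)=G_u,\qquad\ln(\nu/P)=E(\lambda)-\lambda G_u.$$

So $F=\mathrm{KL}(\nu\|Q)$ and $F'=\mathrm{KL}(\nu\|P)$ satisfy

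$$F'+\lambda F=E(\lambda)\le(1+\lambda)\Gamma .$$

Both are continuous in $\lambda$, and $F'=0$ at $\lambda=0$. Choose $\lambda$ with $F=F'$ if one exists. Otherwise take $\lambda=1/\varepsilon$, where $F'<F$. In either case $F,F'\le(1+\varepsilon)\Gamma$.

The inequality $v\ln^2v\le(v-1)^2$ gives $\operatorname{Var}_\nu G_u\le2\sum_iQ_i(1)u_i^2$. Also,

$$F=\sum_iQ_i(1)\big[(1+u_i)\ln(1+u_i)+(1-u_i)\ln(1-u_i)\big]\ge\sum_iQ_i(1)u_i^2 .$$

By Chebyshev's inequality, $|G_u-F|\le2\sqrt F$ with $\nu$-probability at least $1/2$. Summing over this event,

$$\rho\ge\tfrac12\exp\big(-(1+\varepsilon)\Gamma-2\sqrt{2\Gamma}/\varepsilon\big)\ge e^{-(1+2\varepsilon)\Gamma}.\qquad\square$$

### E.2 The Instances and the Repair

Write a vote vector as $(x',x'')$. The first $n_0$ votes $x'$ follow $P$ on positive points and $Q$ on negative points.

Index the other $s^2$ rules by $\mathbb F_s^2$. Let $\mathcal A$ consist of the graphs of polynomials of degree less than $\lfloor\sqrt s\rfloor$. It has $s^{\lfloor\sqrt s\rfloor}$ members, each of size $s$, and any two share at most $\sqrt s$ elements.

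In the instance indexed by $A\in\mathcal A$, the rules in $A$ have accuracy $(1+\eta)/2$ on negative points, where $s\eta^2=8\Gamma$. All other votes in $x''$ are fair coins.

Symmetric rules contribute nothing to $E$. By the formula for $J$ in App. C.1, the negative class has $J\ge s\eta^2/4=2\Gamma\ge J(P)$. Its exponent $\Gamma$ is therefore at least $\Gamma(P)$. Together with Lemma E.1, this proves part 1.

Below, norms and inner products refer to the uniform distribution $U$ of $x''$. On negative points, $x''$ has density

$$H_A=\prod_{i\in A}(1-\eta x_i).$$

Choose $c_1\in(0,1]$ with $(c_1/2)\ln(8e^3/c_1)\le\varepsilon$, and put $k=\lfloor c_1\Gamma\rfloor\ge1$.

Every polynomial $f$ of degree at most $k$ on the cube satisfies $\|f\|_2\le e^k\|f\|_1$ [20, Theorem 9.22]. The part of $H_A$ of degree at most $k$ has squared norm at most $\sum_{l\le k}(8\Gamma)^l/l!\le(8e\Gamma/k)^k$. Hence

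$$|\langle H_A,f\rangle|\le M\|f\|_1,\qquad M:=(8e^3\Gamma/k)^{k/2}\in[1,e^{\varepsilon\Gamma}].$$

By the Hahn–Banach theorem, there is a function $g_A$ of the coordinates in $A$ with $|g_A|\le M$ and the same Fourier coefficients as $H_A$ up to degree $k$. In particular, $\mathbb Eg_A=1$. By averaging over permutations, we may take $g_A$ to be the same symmetric function for every $A$.

Put $\delta=1/(2M)$ and $\omega=\min\{P,Q\}$. The repair leaves a point untouched with probability

$$\frac{\omega(x')}{P(x')}\cdot\frac{1-\delta g_A(x'')}{2}\quad\text{if it is positive},\qquad\frac{\omega(x')}{Q(x')}\cdot\frac\delta2\quad\text{if it is negative}.$$

Otherwise it corrects all votes on that point. The masses of corrected positive and corrected negative points do not depend on $A$. The untouched points have mass function

$$\tfrac14\,\omega(x')\,U(x'')\,\big(1+\phi_A(x'')\big),\qquad\phi_A=\delta(H_A-g_A).$$

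Let $D_A$ be the distribution of the repaired votes. Let $D_0$ be the distribution obtained by replacing $\phi_A$ with $0$.

### E.3 Queries and Classifiers Reveal Few Sets

We use a standard counting fact. Suppose some functions have squared norms at most $\Sigma$ and pairwise inner products at most $\tau^2/2$ in absolute value. If $\|\psi\|_2\le1$, at most $2\Sigma/\tau^2$ of them have inner product at least $\tau$ with $\psi$ in absolute value. Indeed, summing $l$ such functions with suitable signs gives $l^2\tau^2\le l\Sigma+l^2\tau^2/2$.

**Queries.** We have $\|\phi_A\|_2^2\le e^{8\Gamma}$. The Fourier support of $\phi_A$ consists of subsets of $A$ of size greater than $k$. By symmetry, the subsets of $A\cap A'$ carry at most a fraction $(|A\cap A'|/s)^l$ of its weight at degree $l$. So for $A\ne A'$,

$$|\langle\phi_A,\phi_{A'}\rangle|\le e^{8\Gamma}s^{-(k+1)/2}\le\tau^2/2,\qquad\tau:=s^{-c\Gamma},\quad c:=c_1/8 .$$

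For a query $\psi$, let $\bar\psi(x'')$ be its average over $x'\sim\omega/\rho$. Its expectations under $D_A$ and $D_0$ differ by $(\rho/4)\langle\bar\psi,\phi_A\rangle$. The answer from $D_0$ is therefore valid for all but $2e^{8\Gamma}/\tau^2\le s^{\Gamma/2}$ sets $A$.

**Classifiers.** For a classifier, let $\bar h(x'')$ be the probability that it outputs $+1$ when $x'\sim\omega/\rho$. Since $1-\delta g_A\ge1/2\ge\delta$, its error on untouched points is at least

$$\frac{\rho\delta}{4}\big(1+\langle\bar h,H_A-1\rangle\big).$$

The functions $H_A-1$ have squared norms at most $e^{8\Gamma}$. Their pairwise inner products are nonnegative and at most $e^{8\Gamma/\sqrt s}-1\le1/8$.

Apply the counting fact with threshold $1/2$. For all but $8e^{8\Gamma}\le s^{\Gamma/2}$ sets $A$, the error is at least

$$\rho\delta/8\ge e^{-(1+4\varepsilon)\Gamma}.$$

**Feedback.** Fix the label model's random coins. For each possible feedback string, run it with answers from $D_0$. Mark every set $A$ that is exceptional for one of its queries or for its output. As $\Gamma\le\sqrt s/100$, the number of marked sets is at most

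$$2^{\sqrt s+1}\big(2^{\sqrt s}+1\big)s^{\Gamma/2}\le|\mathcal A|/10 .$$

For an unmarked $A$, the answers from $D_0$ are valid whatever the user says, and the output has the stated error. Averaging over the coins gives one $A$ that is unmarked with probability at least $0.9$. □

## F PROOFS FOR SECTION 5.2

### F.1 Proof of Proposition 5.2

We may assume $\varepsilon<1/3$ and $J\ge1$. For a labeling $\tilde y$, define

$$\Delta(\tilde y)=\max_{a\ne b}\ \min_u\ \max_w\ \big|\{j:\tilde y_j=a,\ G_u(x_j^{ab})\le G_w(x_j^{ba})\}\big|,$$

where $u$ and $w$ range over bets. Output a labeling $\hat y$ that minimizes $\Delta$.

Consider the points with $y_j=a$ and $\hat y_j=b$. Let $u$ be the minimizing bet for $(y,a,b)$, and let $\hat u$ be the one for $(\hat y,b,a)$. Each such point satisfies $G_u(x_j^{ab})\le G_{\hat u}(x_j^{ba})$ or the reverse inequality. So there are at most $\Delta(y)+\Delta(\hat y)\le2\Delta(y)$ of them.

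To bound $\Delta(y)$, fix $a,b$ and take $u=(1-\varepsilon)u^\lambda$ with $\lambda=1$, for the profile $P^{ab}$. For any bet $w$, consider the test $f(z)=G_w(-z)-G_u(z)$. We have $p_i/(1+u_i)\ge q_i/(1-u_i)$, so

$$\mathbb E\,\frac{1-w_iz_i}{1+u_iz_i}\le\mathbb E\,\frac1{1+u_iz_i}\le Z_i^{1-\varepsilon}.$$

The last step uses the concavity bound from App. C.1 and Jensen's inequality. Hence $\Lambda(f)\le-(1-\varepsilon)J$.

Apply (2), with $K=(1-2\varepsilon)J$, to the points of class $a$ on which $f\ge0$. Their number is at most $B_K/(\varepsilon J)$. So $\hat y$ makes at most $2L^2B_K/\varepsilon$ mistakes. Rescale $\varepsilon$. □

### F.2 Proof of Corollary 5.3

By (1), $\Gamma=(1+o(1))t/8$ and $J=(1+o(1))t/4$. Parts 2 and 3 follow from Proposition 5.2 and Theorems 4.4 and 5.1.

For part 1, note that $s\eta^2=(1+o(1))t$. Before repair, an added rule has mean vote $-\eta/2$ if it belongs to $A$, and $0$ otherwise. Estimating these means reveals $A$ with high probability. By Hoeffding's inequality, a majority vote over $A$ and the first $s$ rules has error at most $e^{-(1-o(1))t/4}$.

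For optimality, let $\nu$ be the product distribution whose means are midway between those of the two classes. Under $\nu$, its log-likelihood ratio against either class has mean $(1+o(1))t/4$ and variance $O(t)$. As in Lemma E.1, Chebyshev's inequality shows that the two class distributions overlap in mass at least $e^{-(1+o(1))t/4}$. Half of this overlap is a lower bound on the error, even when all parameters are known. □
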